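# Multiple-policy Evaluation of Black Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple-policy evaluation when the $K$ target policies are black boxes: they can be run in a shared, unknown tabular MDP, but they cannot be inspected. We determine the sample complexity up to logarithmic factors, including the term that is usually discarded as lower order. For returns in $[0,1]$, our algorithm BRUTUS estimates all $K$ values to accuracy $\epsilon$ from

$$\tilde O\left(\min\left\{\frac{K}{\epsilon^2},\ \frac{\mathcal V}{\epsilon^2}+\frac{\sqrt{SHK(K+A)}}{\epsilon}\right\}\right)$$

episodes. Here $S$ and $A$ count states and actions, and $H$ is the horizon. The coefficient $\mathcal V$ charges each policy for its own randomness and lets all policies share the cost of the environment's randomness. The policies may be randomized and history-dependent.

We prove that $\mathcal V/\epsilon^2$ is necessary on every instance with Markov policies, up to an additive $K/\epsilon$, and that the whole expression is the minimax rate. As a by-product, the correct horizon factor in the bound of Chen, Pacchiano and Paschalidis (2025) for known policies is $H^3$. This improves their $H^4$ and rules out their conjectured $H^2$.

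## 1. Introduction

Policy evaluation asks for the expected total reward of a policy. There are usually several candidates, and evaluating $K$ of them separately by Monte Carlo takes about $K/\epsilon^2$ episodes. Dann et al. (2023) and Chen et al. (2025) showed that much of this cost can be shared when the policies visit similar states. Both assume that the evaluator can find out what each policy would do at any state. That knowledge is what allows data collected by one policy to be used for another.

Often the evaluator has no such knowledge. A vendor's controller, a clinician or a hosted language-model agent can be put to work and watched, but its action probabilities are hidden, and it need not be Markov. One can then neither compute importance weights nor run the policy in a learned model. The only decision left is which policy runs next. How much can still be shared?

The question is prompted by the CAESAR algorithm of Chen et al. (2025), whose first phase runs each policy a number of times proportional to $1/\epsilon$. We show that a look this short can replace knowledge of the policy altogether, apart from the cost of averaging out the policy's own coin flips. For deterministic Markov policies, the price per policy is of order $\sqrt{SH}/\epsilon$.

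At this budget, much more than $\epsilon$ of a policy's probability mass can lie on states where it has never been observed. Rare states therefore cannot be discarded, and we cannot count on density estimates to design the sampling distribution. Our algorithm has three parts:

1. Fit a coarse value function for each policy from its own episodes.
2. Find a nearly optimal mixture of the policies by repeatedly giving more episodes to those whose trajectories were most useful.
3. Use transitions pooled from this mixture to remove the environment's noise from each policy's observed returns.

Our contributions are as follows.

- We give an algorithm for arbitrary black-box policies with a variance-aware, instance-dependent guarantee and no hidden lower-order terms (Theorem 4.5).
- We prove a non-asymptotic lower bound that matches its leading term on every instance with Markov policies (Theorem 4.6).
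- We prove that its second term is optimal in $K,S,A,H$ and $\epsilon$ simultaneously. This gives the minimax rate and identifies when sharing beats Monte Carlo (Theorem 4.7).
- We determine the horizon factor left open by Chen et al. (2025) (Theorem 5.1).

## 2. Related Work

Dann et al. (2023) evaluate several policies by synthesizing trajectories from shared samples. Chen et al. (2025) estimate visitation distributions up to constant factors, optimize a mixture of the targets, and then estimate importance ratios. We take from them the use of such a mixture and the principle that constant-factor accuracy suffices to choose it. Related sampling designs are studied by Liu et al. (2024), by Russo and Pacchiano (2025) for discounted MDPs as $\delta\to0$, and by Dragazis et al. (2026) for linear bandits. In all of these the targets are known. Lower-order terms were recently reduced, and then removed, for optimizing many rewards (Ridel and Cohen, 2026; Chen and Zhang, 2026). In our problem such a term is unavoidable.

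Our estimator uses martingale control variates (Henderson and Glynn, 2002). These also underlie doubly robust evaluation (Jiang and Li, 2016) and the evaluation of poker players, where the dynamics are known (White and Bowling, 2009; Burch et al., 2018). For a fixed mixture, the transition part of $\mathcal V$ is the Cramér–Rao bound of Jiang and Li (2016), attained asymptotically by Yin and Wang (2020).

The closest work on unknown policies is in imitation learning. For one deterministic expert, known transitions and per-step rewards in $[0,1]$, Rajaraman et al. (2020) obtain error $O(SH^{3/2}/N)$ from $N$ demonstrations. Rajaraman et al. (2021) relate this to value estimation and prove an $\Omega(H^{3/2}/N)$ lower bound. Our $K\sqrt{SH}/\epsilon$ lower bound builds on their idea of placing rare states at many steps.

Our allocation rule is a sampled, cumulative version of the multiplicative algorithm for optimal design (Silvey et al., 1978). Repeatedly finishing half of the remaining targets is a device from collaborative learning (Blum et al., 2017).

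## 3. Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\Delta_K$ for the probability simplex. $\mathbb V$ denotes variance, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. We set $\iota=C_0\log(2SAHK/(\epsilon\delta))$ for a large absolute constant $C_0$. The symbols $\tilde O$ and $\tilde\Theta$ hide only constants and powers of $\iota$. We use $0/0=0$.

**Reinforcement learning framework.** The MDP has $S$ states, $A$ actions, horizon $H$, initial law $\nu$ and transition kernels $P_h$. Rewards $r_h(s,a)\ge0$ are deterministic, and the return $R=\sum_h r_h(s_h,a_h)$ lies in $[0,1]$. Per-step rewards in $[0,1]$ are covered by dividing the rewards and $\epsilon$ by $H$.

A *node* is $x=(h,s)$. A *pair* is $z=(h,s,a)$ with $h<H$, and $P_z$ is the law of the next node. We add a root pair $z_0$ with $P_{z_0}=\nu$, so an episode passes through $z_0,x_1,z_1,\dots,z_{H-1},x_H$. For a function $g$ on nodes, let $P_zg$ and $\mathbb V_z[g]$ be its mean and variance under $P_z$, and put

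$$M_g=\sum_{h=0}^{H-1}\big(g(x_{h+1})-P_{z_h}g\big).$$

A policy may randomize and may use the history of the current episode. Let $J_k=\mathbb E_k[R]$ be the value of policy $k$, and let $d_k(x)$ and $d_k(z)$ be its visitation probabilities. Under every policy, $M_g$ is a sum of martingale differences. Hence

$$\mathbb E_k[M_g]=0,\qquad \mathbb E_k[M_g^2]=\sum_z d_k(z)\mathbb V_z[g]\le\sum_x d_k(x)g(x)^2. \tag{1}$$

**Black-box evaluation problem setup.** The evaluator knows neither the MDP nor the policies. It repeatedly chooses $k\in[K]$ and observes the states, actions and rewards of a fresh episode of policy $k$. Given $\epsilon,\delta\in(0,1)$, it is *$(\epsilon,\delta)$-correct* if it stops and returns estimates with $\max_k|\hat J_k-J_k|\le\epsilon$ with probability at least $1-\delta$.

For $x=(h,s)$, let $V_k(x)=\mathbb E_k[\sum_{l\ge h}r_l\mid x_h=x]$, with $V_k(x)=0$ if $d_k(x)=0$. Define $\sigma_k^2=\mathbb V_k[R-M_{V_k}]$.

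For a Markov policy with action values $Q_k$, the Bellman equation gives

$$R-M_{V_k}=J_k+\sum_{h=1}^H\big(Q_k(x_h,a_h)-V_k(x_h)\big). \tag{2}$$

In that case $\sigma_k^2$ is the variance caused by the policy's own randomization, and it vanishes for a deterministic policy. By orthogonality of martingale differences, a Markov policy also satisfies

$$\sigma_k^2+\sum_z d_k(z)\mathbb V_z[V_k]=\mathbb V_k[R]\le\tfrac14. \tag{3}$$

**Definition 3.1 (Design value).** For $\alpha\in\Delta_K$, put $d_\alpha=\sum_j\alpha_jd_j$ and

$$\Phi_k(\alpha)=\frac{\sigma_k^2}{\alpha_k}+\sum_z\frac{d_k(z)^2\,\mathbb V_z[V_k]}{d_\alpha(z)},\qquad \mathcal V=\inf_{\alpha\in\Delta_K}\max_{k\in[K]}\Phi_k(\alpha).$$

Finally, let $D$ be the number of pairs that some target visits with positive probability. Always $D\le SAH$. For deterministic Markov policies, also $D\le KSH$.

## 4. Main Results and Algorithm

BRUTUS works in stages. A stage receives a set $U$ of unfinished policies and a budget parameter $n$, which is a multiple of $K$. It uses $\tilde O(n)$ episodes and returns an estimate and an error certificate for every $k\in U$. Throughout a stage we write

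$$u=|U|,\qquad N=\lceil n/u\rceil,\qquad \mu_U(z)=N\sum_{k\in U}d_k(z).$$

Lemmas 4.1–4.4 hold in all stages on a single event of probability at least $1-\delta$. All proofs are in the appendices.

### 4.1 Coarse estimation of value functions

Run each $k\in U$ for $N$ episodes. Let the *baseline* $g_k(x)$ be the average reward-to-go over its episodes that visit $x$, or $0$ if there are none. Call a pair *covered* if these $uN$ episodes visit it at least $20\iota$ times in total. Let $\mathcal Z^+$ be the set of covered pairs.

Next run each $k\in U$ for $N$ further episodes, its *test episodes*. Let $\hat d_k(z)$ be the fraction of them that visit $z$. Let $\hat v_k(z)$ be the empirical variance of $g_k$ over the successors of these visits, or $0$ if there are none. Define

$$c_k(z)=\hat d_k(z)^2\hat v_k(z)+\frac{\hat d_k(z)}{N},\qquad c(z)=\frac1u\sum_{k\in U}c_k(z).$$

The weight $c_k(z)$ measures how much the estimate of $J_k$ will depend on knowing $P_z$.

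**Lemma 4.1.** *For every $k\in U$:*

*(a) $\sum_x d_k(x)(g_k(x)-V_k(x))^2\le4SH\iota/N$.*

*(b) $\mu_U(z)\ge10\iota$ on $\mathcal Z^+$, and $\mu_U(z)\le35\iota$ off $\mathcal Z^+$. On $\mathcal Z^+$ we also have $N\sum_{j\in U}\hat d_j(z)\le2\mu_U(z)$.*

*(c) $\hat d_k(z)^2\,\mathbb V_z[g_k]\lesssim\iota c_k(z)$ and $c_k(z)\lesssim d_k(z)^2\,\mathbb V_z[g_k]+\iota\hat d_k(z)/N$.*

An error in $g_k$ will add variance but no bias. The error in (a) is therefore divided by $N$ a second time, which is why $N\approx\sqrt{SH}/\epsilon$ suffices.

### 4.2 Approximately optimal allocation without density estimates

An allocation $L$ gives $L_j$ episodes to policy $j\in[K]$. Its expected visit counts are $\mu_L=\sum_jL_jd_j$. We want to minimize

$$F(L)=\sum_{z\in\mathcal Z^+}\frac{c(z)}{\mu_L(z)}.$$

The most useful policy may spread its mass so thinly that none of its relevant probabilities $d_j(z)$ can be estimated. Its marginal contribution $\sum_zd_j(z)c(z)/\mu_L(z)^2$, however, is a single expectation. Algorithm 1 uses only this expectation and the pooled counts.

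> **Algorithm 1: Credit-Aware Sampling by Cumulative Allocation (CASCA)**
>
> Set $q=\lceil2\log_2K\rceil+20$ and $T=q^2$. Set $L_j^0=N$ for $j\in U$ and $L_j^0=n/K$ otherwise.
>
> For $t=0,\dots,T$:
> 1. Run each $j\in[K]$ for $L_j^t$ fresh episodes. Let $m_t(z)$ be the total number of their visits to $z$.
> 2. Each visit to $z\in\mathcal Z^+$ earns the visiting policy a credit $c(z)/m_t(z)^2$. Let $w_j$ be the total credit of $j$ in this round.
> 3. If $t<T$, set $L_j^{t+1}=L_j^t+\lceil nw_j/\sum_iw_i\rceil$.
>
> **Output:** $L^T$ and $m=m_T$.

**Lemma 4.2.** *We have $\sum_jL_j^T\le(3+2T)n$, and $\mu_{L^T}/2\le m\le2\mu_{L^T}$ on $\mathcal Z^+$. For every $\alpha\in\Delta_K$,*

$$F(L^T)\le65\,F(L^0+n\alpha)+\frac{HK^2\iota}{n^2}.$$

### 4.3 Estimation of the values with error certificates

Run each policy $j$ for $4L_j^T$ fresh episodes. For $z\in\mathcal Z^+$, let $\hat P_z$ be the empirical law of the first $m(z)$ successors of $z$ in this pool. If some covered pair has $m(z)=0$ or too few visits, the stage returns nothing.

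For the $i$-th test episode of policy $k$, form the corrected return

$$Y_i=R^i-\sum_{h:\,z_h^i\in\mathcal Z^+}\Big(g_k(x_{h+1}^i)-\hat P_{z_h^i}g_k\Big).$$

Uncovered pairs are left uncorrected, and no episode is discarded. The estimate and its certificate are

$$\hat J_k=\frac1N\sum_{i=1}^NY_i,\qquad B_k=\frac{\hat s_k^2}{N}+\Psi_k+\frac{H}{N^2},$$

where $\hat s_k^2=\frac1N\sum_i(Y_i-\hat J_k)^2$ and $\Psi_k=\sum_{z\in\mathcal Z^+}c_k(z)/m(z)$.

**Lemma 4.3.** *The stage returns estimates, and $(\hat J_k-J_k)^2\le C_1\iota^3B_k$ for all $k\in U$, where $C_1$ is an absolute constant.*

**Lemma 4.4.** *The certificates satisfy*

$$\frac1u\sum_{k\in U}B_k\lesssim\iota^2\left(\frac{\mathcal V}{n}+\frac{K^2SH+KD}{n^2}\right).$$

Once $n$ is large enough, each stage therefore finishes at least half of $U$.

> **Algorithm 2: Baseline-corrected Returns Using Transitions of Unknown Strategies (BRUTUS)**
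>
> Set $U=[K]$.
>
> For $n=K,2K,4K,\dots$ with $n<K/\epsilon^2$, repeat the following $\lfloor\log_2K\rfloor+1$ times:
> 1. Run the stage of Sections 4.1–4.3 on $(U,n)$.
> 2. For each $k\in U$ with $C_1\iota^3B_k\le\epsilon^2$, output $\hat J_k$ and remove $k$ from $U$. Stop if $U$ is empty.
>
> Evaluate each remaining policy by its mean return over $\lceil\iota/\epsilon^2\rceil$ fresh episodes.

### 4.4 Main results

**Theorem 4.5 (Upper bound).** *For any MDP and any $K$ policies, with probability at least $1-\delta$, BRUTUS returns estimates with $\max_k|\hat J_k-J_k|\le\epsilon$ after*

$$\tilde O\left(\min\left\{\frac K{\epsilon^2},\ \frac{\mathcal V}{\epsilon^2}+\frac{K\sqrt{SH}+\sqrt{KD}}{\epsilon}\right\}\right)$$

*episodes. It needs no knowledge of $\mathcal V$ or $D$.*

The leading term is necessary instance by instance.

**Theorem 4.6 (Lower bound on every instance).** *Let $\delta\le1/4$, and let an evaluator be $(\epsilon,\delta)$-correct on all instances with Markov policies. On each such instance, its expected number of episodes is at least*

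$$\left(\frac{\mathcal V}{16\epsilon^2}-\frac{K}{2\epsilon}\right)\log\frac1{2.4\delta}.$$

The remaining terms are necessary even for an evaluator that is promised a small design value. Let $n^*(v)$ be the least $n$ with the following property: some evaluator using at most $n$ episodes is $(\epsilon,0.1)$-correct on all instances with sizes $S,A,H$, with $K$ Markov policies, and with $\mathcal V\le v$.

**Theorem 4.7 (Minimax rate).** *For $S\ge4$, $A\ge2$, $H\ge2$, $\epsilon\le1/150$ and $v\ge1+K\epsilon$,*

$$n^*(v)=\tilde\Theta\left(\min\left\{\frac K{\epsilon^2},\ \frac{v}{\epsilon^2}+\frac{\sqrt{SHK(K+A)}}{\epsilon}\right\}\right).$$

*If $A\le2K$, this holds for all $v\ge1$. The lower bound loses no logarithmic factor, and it holds with known rewards in $[0,1/H]$. Allowing history-dependent policies does not change the rate.*

Up to logarithms, sharing can thus be guaranteed to beat Monte Carlo exactly when $v\ll K$, $SH\ll1/\epsilon^2$ and $SAH\ll K/\epsilon^2$.

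**Corollary 4.8.** *For deterministic Markov policies, $\mathcal V\le SAH/4$ and BRUTUS uses $\tilde O(\mathcal V/\epsilon^2+K\sqrt{SH}/\epsilon)$ episodes. For $S,A,H,\epsilon$ as in Theorem 4.7, $\Omega(K\min\{1/\epsilon^2,\sqrt{SH}/\epsilon\})$ episodes are necessary for such policies, even if the MDP is known and $\mathcal V\le1/4$.*

## 5. Discussions

### 5.1 Comparison with existing results

The guarantee of CAESAR is stated in terms of the overlap

$$\mathcal C=\sum_{h=1}^H\mathcal C_h,\qquad \mathcal C_h=\min_{\alpha\in\Delta_K}\max_k\sum_{s,a}\frac{d_k(h,s,a)^2}{d_\alpha(h,s,a)}.$$

For per-step rewards in $[0,1]$, its leading term is $H^4\mathcal C/\epsilon^2$. In our normalization this is $H^2\mathcal C/\epsilon^2$.

Let $\mathcal V_0$ be the design value with the terms $\sigma_k^2/\alpha_k$ deleted. Take $\alpha$ to be the average of the $H$ minimizers above. Since $\mathbb V_z[V_k]\le1/4$ and $\mathcal C_H\ge1$,

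$$\mathcal V_0\le\frac14\Big(1+H\sum_{h<H}\mathcal C_h\Big)\le\frac{H\mathcal C}{4}. \tag{4}$$

For deterministic Markov policies $\mathcal V=\mathcal V_0$. On these, BRUTUS improves CAESAR's leading term by at least a factor $H$ without knowing the policies. Horizon factors aside, CAESAR's first phase also costs about $KSA/\epsilon$, while our additive term is $K\sqrt S/\epsilon$.

For randomized policies, $\mathcal V\ge\sum_k\sigma_k^2$. No policy's episodes can reveal the bias of another policy's coins, so this part of the cost is never shared.

### 5.2 The horizon factor for known policies

Chen et al. (2025) conjecture that the factor $H^4$ in their bound can be lowered to $H^2$. In our normalization, that would be a leading term $\mathcal C/\epsilon^2$.

**Theorem 5.1.** *(a) Known Markov policies, randomized or not, can be evaluated from $\tilde O(H\mathcal C/\epsilon^2+K\sqrt{SAH}/\epsilon)$ episodes.*

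*(b) For each $H\ge6$ there is a family of instances with $S=4$, $A=H^2$, $K\le H^2+H$, rewards in $[0,1/H]$ and $\mathcal C\le15H$, with the following property. For every $\epsilon\le1/150$, an evaluator that is $(\epsilon,0.1)$-correct on the family needs $\Omega(H^2/\epsilon^2)$ episodes. This holds even if it knows the targets and may execute any policy.*

On the original reward scale, the optimal factor multiplying $\mathcal C/\epsilon^2$ is therefore $H^3$. Logarithms and terms of the form $\mathrm{poly}(S,A,H,K)/\epsilon$ cannot rescue the conjecture, because in (b) we may take $\epsilon$ to be a sufficiently small inverse power of $H$.

## 6. Conclusion and Future Work

Policies that can only be watched can still share the cost of their evaluation. The cost consists of a design value, which is necessary on every Markov instance, and a term $\sqrt{SHK(K+A)}/\epsilon$, which is necessary in the minimax sense.

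Several questions remain. We have not optimized logarithmic factors. When $A>2K$, our minimax lower bound does not cover $v<1+K\epsilon$. For history-dependent policies we prove minimax optimality but not optimality on every instance. Finally, we do not claim that the additive term in Theorem 5.1(a) is optimal for known policies.

## Appendix A. Proof of the upper bound in Section 4

We use the inequalities of Hoeffding, Azuma and Bernstein, together with two standard facts. Each fact fails with probability $O(e^{-\iota})$.

**(C1)** If $Z$ is a sum of independent variables in $[0,b]$, then
$$0.6\,\mathbb EZ-b\iota\le Z\le1.8\,\mathbb EZ+b\iota.$$
This is Markov's inequality applied to $e^{\pm Z/b}$. In particular, $Z\in[\mathbb EZ/2,\,2\mathbb EZ]$ when $\mathbb EZ\ge10b\iota$.

**(C2)** Take $m$ i.i.d. variables in an interval of length $b$, with variance $s^2$ and empirical variance $\hat s^2$. Then
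$$\hat s^2\lesssim s^2+b^2\iota/m,\qquad s^2\lesssim\hat s^2+b^2\iota/m.$$
To see this, apply (C1) to the squared deviations from the true mean and Hoeffding's inequality to the sample mean.

Each application below is conditional on all earlier batches of episodes. Since $n<K/\epsilon^2$, the number of applications is polynomial in $S,A,H,K,1/\epsilon$. For $C_0$ large enough, they hold simultaneously with probability at least $1-\delta$.

We repeatedly use $uN\ge n$, $N\ge n/K$ and $uN^2\ge n^2/K$.

### A.1 Proof of Lemma 4.1

(a) Let $t$ be the number of first-batch episodes of policy $k$ that visit $x$. Conditional on which episodes these are, their rewards-to-go are i.i.d. in $[0,1]$ with mean $V_k(x)$. Hence $(g_k(x)-V_k(x))^2\le\min\{1,\iota/t\}$. By (C1), $Nd_k(x)\le(t+\iota)/0.6$. The product of these bounds is at most $4\iota$. Sum over the $SH$ nodes.

(b) An episode visits a given pair at most once. In either batch, the total count of $z$ is therefore a sum of independent indicators with mean $\mu_U(z)$. Applying (C1) to the first batch gives the two bounds on $\mu_U$. Applying it to the test batch gives the last claim.

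(c) Both claims are trivial if $\hat d_k(z)=0$. Otherwise, conditional on which test episodes visit $z$, their successors are i.i.d. from $P_z$. By (C2), each of $\hat v_k(z)$ and $\mathbb V_z[g_k]$ is at most a constant times the other plus $O(\iota/(N\hat d_k(z)))$. This gives the first claim.

By (C1), either $\hat d_k(z)\le4d_k(z)$ or $\hat d_k(z)\le2\iota/N$. Thus $\hat d_k(z)^2\le16d_k(z)^2+2\iota\hat d_k(z)/N$, which gives the second claim. ∎

### A.2 Proof of Lemma 4.2

Initially $\sum_jL_j^0\le uN+n\le3n$. Each update adds at most $n+K\le2n$ episodes. This gives the bound on $\sum_jL_j^T$.

Write $\mu_t=\mu_{L^t}$ and $F_t=F(L^t)$, and define

$$\partial_{j,t}=\sum_{z\in\mathcal Z^+}\frac{d_j(z)c(z)}{\mu_t(z)^2},\qquad \eta=\frac{HK^2\iota}{n^2}.$$

Both $F_t$ and $\partial_{j,t}$ are nonincreasing in $t$. On $\mathcal Z^+$ we have $\mu_t\ge\mu_U\ge10\iota$, so (C1) gives $\mu_t/2\le m_t\le2\mu_t$. If $c$ vanishes on $\mathcal Z^+$, then $F\equiv0$ and we are done. Otherwise the credits in round $t$ satisfy

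$$0<\sum_jw_j=\sum_{z\in\mathcal Z^+}\frac{c(z)}{m_t(z)}\le2F_t.$$

**A policy whose allocation does not double has a small marginal contribution.** A nonzero $\hat d_k(z)$ is at least $1/N$, so $c_k\le2\hat d_k^2$. Lemma 4.1(b) then gives $c\le8\mu_U^2/(uN^2)$ on $\mathcal Z^+$. Hence $c/\mu_t^2\le8K/n^2$ there.

Along an episode of policy $j$, the sum of $c/\mu_t^2$ over covered pairs thus lies in $[0,8HK/n^2]$. Its mean is $\partial_{j,t}$. By (C1) and $m_t\le2\mu_t$,

$$4w_j\ge0.6\,L_j^t\,\partial_{j,t}-8HK\iota/n^2.$$

Suppose $L_j^{t+1}<2L_j^t$. Then $nw_j/L_j^t<\sum_iw_i\le2F_t$. Using $L_j^t\ge n/K$, we obtain

$$n\,\partial_{j,t}\le16(F_t+\eta). \tag{5}$$

**Every policy has such a round among any $q$ consecutive updates.** Over the whole run, $L_j$ grows by a factor of at most $K(3+2T)$. This is less than $2^q$, because $2^{q/2}\ge K$ and $2^{q/2}>3+2q^2$ for $q\ge20$. So $L_j$ cannot double $q$ times in a row. By (5) and monotonicity,

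$$n\,\partial_{j,t+q}\le16(F_t+\eta)\qquad\text{for all }j\text{ and all }t\le T-q.$$

**Small marginal contributions force progress.** Let $L^*=L^0+n\alpha$ and $F^*=F(L^*)$, so that $\sum_jL_j^*\le4n$. By Cauchy–Schwarz,

$$F_{t+q}^2\le F^*\sum_{z\in\mathcal Z^+}\frac{c(z)\mu_{L^*}(z)}{\mu_{t+q}(z)^2}=F^*\sum_jL_j^*\,\partial_{j,t+q}\le64F^*(F_t+\eta).$$

Therefore $F_{t+q}\le(F_t+\eta)/2+32F^*$. Applying this $q$ times gives $F_T\le2^{-q}F_0+\eta+64F^*$. Finally, $L^*\le(K+1)L^0$ coordinatewise, so $F_0\le(K+1)F^*\le2^qF^*$. ∎

### A.3 Proof of Lemma 4.3

By (C1), the pool visits each covered pair at least $2\mu_{L^T}(z)\ge m(z)>0$ times. So the stage returns estimates.

Generate the pool by drawing in advance an i.i.d. sequence from $P_z$ for each $z$, and using its next entry at each visit to $z$. This gives the correct law for arbitrary policies. Then $\hat P_z$ is the empirical law of the first $m(z)$ entries. These entries are independent across pairs, and the sequences are independent of all earlier data.

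Fix $k\in U$. Write $Y_i=Y_i^\circ+e_i$, where $Y_i^\circ$ uses $P_z$ in place of $\hat P_z$, and

$$e_i=\sum_{h:\,z_h^i\in\mathcal Z^+}(\hat P_{z_h^i}-P_{z_h^i})g_k.$$

**The test episodes.** Given the first batch, the $Y_i^\circ$ are i.i.d. with mean $J_k$. Each is a return minus a sum of $H$ martingale differences bounded by $1$. Let $b=1+\sqrt{2H\iota}$. Azuma's inequality gives $\mathbb P(|Y_i^\circ|>b)\le2e^{-\iota}$.

Clipping to $[-b,b]$ therefore changes none of the samples, outside an event that we add to the union bound. It does not increase the variance, and it moves the mean by at most $2(H+1)e^{-\iota}\le1/N$.

Let $s_\circ^2$ be the empirical variance of the $Y_i^\circ$. Bernstein's inequality and (C2), applied to the clipped variables, give

$$\Big(\frac1N\sum_iY_i^\circ-J_k\Big)^2\lesssim\frac{\iota s_\circ^2}{N}+\frac{H\iota^3}{N^2},\qquad s_\circ^2\lesssim\mathbb V_k[Y^\circ]+\frac{H\iota^2}{N}. \tag{6}$$

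**The pool.** Condition on everything before the pool. Then

$$\frac1N\sum_ie_i=\sum_{z\in\mathcal Z^+}\hat d_k(z)(\hat P_z-P_z)g_k$$

is a sum of independent centered terms, one for each pooled successor. By Lemmas 4.1(b) and 4.2, each term is bounded by $\hat d_k(z)/m(z)\le4/N$. By Lemma 4.1(c), the total variance is

$$\sum_{z\in\mathcal Z^+}\frac{\hat d_k(z)^2\,\mathbb V_z[g_k]}{m(z)}\lesssim\iota\Psi_k.$$

Bernstein's inequality gives

$$\Big(\frac1N\sum_ie_i\Big)^2\lesssim\iota^2\Psi_k+\frac{\iota^2}{N^2}. \tag{7}$$

The pairs within one episode are distinct. So Hoeffding's inequality gives $e_i^2\le\iota\sum_{h:\,z_h^i\in\mathcal Z^+}1/m(z_h^i)$ for each $i$. Averaging over $i$,

$$\frac1N\sum_ie_i^2\le\iota\sum_{z\in\mathcal Z^+}\frac{\hat d_k(z)}{m(z)}\le\iota N\Psi_k.$$

Empirical standard deviation is a seminorm, so

$$|\hat s_k-s_\circ|\le\sqrt{\iota N\Psi_k}. \tag{8}$$

Combining (6), (7) and (8) gives

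$$(\hat J_k-J_k)^2\lesssim\frac{\iota\hat s_k^2}{N}+\iota^2\Psi_k+\frac{H\iota^3}{N^2}\le\iota^3B_k.\qquad∎$$

### A.4 Proof of Lemma 4.4

By (6) and (8),

$$B_k\lesssim\frac{\mathbb V_k[Y^\circ]}{N}+\iota\Psi_k+\frac{H\iota^2}{N^2}. \tag{9}$$

Fix $\alpha$ with $\Phi:=\max_k\Phi_k(\alpha)<\infty$. We average the first two terms of (9) over $U$.

**The first term.** We have $Y^\circ=(R-M_{V_k})+M_{V_k-g_k}+M^-$, where $M^-$ is the part of $M_{g_k}$ coming from uncovered pairs. By (1) and Lemma 4.1(a),

$$\mathbb V_k[Y^\circ]\lesssim\sigma_k^2+\frac{SH\iota}{N}+\sum_{z\notin\mathcal Z^+}d_k(z). \tag{10}$$

Now $\sum_k\sigma_k^2\le\sum_k\alpha_k\Phi=\Phi$. Lemma 4.1(b) gives $\sum_{k\in U}\sum_{z\notin\mathcal Z^+}d_k(z)\le35\iota D/N$. Hence

$$\frac1u\sum_{k\in U}\frac{\mathbb V_k[Y^\circ]}{N}\lesssim\frac\Phi n+\iota\,\frac{K^2SH+KD}{n^2}.$$

**The second term.** By Lemma 4.2,

$$\frac1u\sum_{k\in U}\Psi_k\le2F(L^T)\lesssim F(L^0+n\alpha)+\frac{HK^2\iota}{n^2}.$$

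Lemma 4.1(c) gives

$$c_k(z)\lesssim d_k(z)^2\,\mathbb V_z[V_k]+d_k(z)^2\,\mathbb V_z[g_k-V_k]+\iota\hat d_k(z)/N.$$

Divide by $\mu^*(z)$, where $\mu^*=\mu_{L^0+n\alpha}$. Sum over $\mathcal Z^+$ and average over $U$. The three parts are bounded as follows.

- Since $\mu^*\ge nd_\alpha$, the first contributes at most $\Phi/n$.
- Since $\mu^*\ge Nd_k$, the second contributes at most $4SH\iota/N^2$, by (1) and Lemma 4.1(a).
- Since $\mu^*\ge\mu_U$, the third contributes at most $2\iota D/(uN^2)$, by Lemma 4.1(b).

Thus $F(L^0+n\alpha)\lesssim\Phi/n+\iota(K^2SH+KD)/n^2$. Substitute both averages into (9) and take the infimum over $\alpha$. ∎

### A.5 Proof of Theorem 4.5

Lemma 4.3 shows that every estimate accepted in a stage is $\epsilon$-accurate. Hoeffding's inequality covers the final Monte Carlo step.

For a large absolute constant $C$, set

$$n_\star=C\left(\frac{\iota^5\mathcal V}{\epsilon^2}+\frac{\iota^{5/2}\big(K\sqrt{SH}+\sqrt{KD}\big)}{\epsilon}\right)\ge K.$$

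If $n\ge n_\star$, Lemma 4.4 shows that the average of $C_1\iota^3B_k$ over $U$ is at most $\epsilon^2/2$. Each such stage finishes at least half of $U$. The algorithm therefore stops no later than the first budget $n\ge n_\star$, if the loop reaches it.

A stage uses $O(T^2n)$ episodes, and the budgets grow geometrically. So all stages together use $\tilde O(\min\{n_\star,K/\epsilon^2\})$ episodes. If the Monte Carlo step is reached, the last budget was both below $n_\star$ and at least $K/(2\epsilon^2)$. The cost of that step then satisfies the same bound. ∎

## Appendix B. Proof of the lower bounds in Section 4

### B.1 Proof of Theorem 4.6

Let $\Lambda=\log(1/(2.4\delta))$, and let $\tau_j$ be the expected number of runs of policy $j$. We may assume that every $\tau_j$ is finite.

We use the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1), in the following form. Suppose that two instances have mutually absolutely continuous episode laws $\mathbb P_j,\mathbb P_j'$, and that some value differs between them by more than $2\epsilon$. Then an evaluator that is $(\epsilon,\delta)$-correct on both satisfies

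$$\sum_j\tau_j\,\mathrm{KL}(\mathbb P_j\|\mathbb P_j')\ge\Lambda. \tag{11}$$

Put $n_j=\tau_j+\Lambda/(2\epsilon)$ and $\mu=\sum_jn_jd_j$. Define

$$\phi_k=\frac{\sigma_k^2}{n_k}+\sum_z\frac{d_k(z)^2\,\mathbb V_z[V_k]}{\mu(z)}.$$

We have $\max_k\phi_k\ge\mathcal V/\sum_jn_j$. It therefore suffices to prove $\phi_k\le16\epsilon^2/\Lambda$ for every $k$. Suppose this fails for some $k$. Set $\lambda=4\epsilon/\phi_k$, so that $\lambda/n_k\le1/2$.

**The alternative instance.** View an episode of policy $k$ as a sequence of moves. At a node the policy draws an action, and at a pair the environment draws a node. To a move from $y$, assign the increment

$$\zeta=Q_k(x,a)-V_k(x)\ \text{ if }y=x,\qquad \zeta=V_k(x')-P_zV_k\ \text{ if }y=z.$$

These increments are conditionally centered and bounded by $1$. By (2), $R=J_k+\sum\zeta$. Let $\omega(y)$ be the conditional variance of the increment at $y$.

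At each $y$ that policy $k$ can reach, multiply the probability of each move by $1+\theta_y\zeta$, where

$$\theta_x=\lambda/n_k,\qquad\theta_z=\lambda d_k(z)/\mu(z).$$

All $\theta_y$ lie in $[0,1/2]$. This changes policy $k$ and the environment, and it preserves all supports. The divergence between the old and new laws at $y$ is at most $\theta_y^2\omega(y)$ in either direction. One direction follows from $\mathrm{KL}\le\chi^2$. The other follows from $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$.

By the chain rule, the left side of (11) is at most $\lambda^2\phi_k=16\epsilon^2/\phi_k<\Lambda$.

**The value moves by more than $2\epsilon$.** Let $\Gamma$ be the sum of $\theta_y\omega(y)$ along the episode. Then $\mathbb E_k\Gamma=\lambda\phi_k=4\epsilon$. In the new instance, the increment at $y$ has conditional mean $\theta_y\omega(y)$. So $J_k'-J_k=\mathbb E_k'\Gamma$.

In the original instance, from any point of the episode, the expected remaining sum of $\omega$ is a conditional variance of $R$. It is thus at most $1/4$, and the expected remaining part of $\Gamma$ is at most $1/8$. Writing $\Gamma=\sum_t\gamma_t$, we get

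$$\mathbb E_k\Gamma^2\le2\,\mathbb E_k\sum_t\gamma_t\sum_{l\ge t}\gamma_l\le\tfrac14\mathbb E_k\Gamma.$$

Also $\mathrm{KL}(\mathbb P_k'\|\mathbb P_k)\le\frac12\mathbb E_k'\Gamma$. The Donsker–Varadhan inequality and $e^{-t}\le1-t+t^2/2$ for $t\ge0$ now give

$$-\mathbb E_k'\Gamma\le\mathrm{KL}(\mathbb P_k'\|\mathbb P_k)+\log\mathbb E_ke^{-\Gamma}\le\tfrac12\mathbb E_k'\Gamma-\tfrac78\mathbb E_k\Gamma.$$

Hence $J_k'-J_k\ge7\epsilon/3>2\epsilon$, which contradicts (11). ∎

### B.2 Proof of Theorem 4.7

For the upper bound, stop BRUTUS at the budget that Theorem 4.5 gives for $\mathcal V=v$ and $D=SAH$. This also covers history-dependent policies.

For the lower bound, we prove three bounds whose maximum has the required order.

**A common construction.** The states are *wait*, *win*, *lose* and $S-3$ further states. Let $H'=\lfloor H/2\rfloor$. The further states at steps $1,\dots,H'$ are called *gates*. There are $G_0=(S-3)H'\ge SH/12$ gates.

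An episode remains in *wait* until it enters a gate, independently of its actions. The entry probabilities of the gates can be any prescribed numbers with total $p\le1$. To realize them, divide each by the probability of still waiting at the preceding step.

From a gate, the episode moves to *win* or *lose*, both absorbing. The only reward is $1/H$ at *win* in steps $h>H'$. A win therefore has return $\rho=(H-H')/H\in[1/2,1]$. All policies play action $1$ away from the gates.

**First bound: $\min\{v,K\}/\epsilon^2$.** Use one gate, with $p=1$. Action $1$ wins and all other actions lose. Let $K_1=\min\{K,\lfloor v\rfloor\}$ policies play action $1$ with probability $1/2$, and let the others always play it. An alternative raises one of these $K_1$ probabilities to $1/2+5\epsilon$, which changes that value by more than $2\epsilon$.

For Markov policies, $d_\alpha\ge\alpha_kd_k$ and (3) give $\mathcal V\le\sum_k\mathbb V_k[R]$. So all these instances have $\mathcal V\le K_1/4\le v$.

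In the base instance, one of the $K_1$ policies is run at most $n/K_1$ times in expectation. The transcript divergence to its alternative is at most $100\epsilon^2n/K_1$. Correctness requires total variation at least $0.8$, and hence divergence at least $1$ by Pinsker's inequality. Thus $n\ge K_1/(100\epsilon^2)$.

**Second bound: $K\min\{1/\epsilon^2,\sqrt{SH}/\epsilon\}$.** Set

$$G=\min\{G_0,\lfloor(24\epsilon)^{-2}\rfloor\},\qquad p=24\epsilon\sqrt G\le1.$$

Use $G$ gates, each entered with probability $p/G$. Action $1$ wins and all other actions lose. This MDP may be revealed to the evaluator. Every policy is deterministic, and its action at each gate is drawn once, independently and uniformly from $\{1,2\}$.

Only the root and the *wait* pairs have random successors, and all policies visit them with the same probabilities. By (3), $\mathcal V\le1/4$ for every draw.

Suppose $n\le KG/(8p)$. By Markov's inequality, with probability at least $3/4$ there are at most $KG/2$ gate visits in total. In that case some policy has $g\ge G/2$ gates at which it was never observed. Given the transcript, its value is a known number plus $\rho p/G$ times a $\mathrm{Bin}(g,1/2)$ variable.

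An interval of length $2\epsilon$ contains at most $1+4\epsilon G/p=1+\sqrt G/6$ of the possible values. Each has probability at most $\min\{1/2,1/\sqrt g\}$. The conditional probability of success is therefore at most $1/2+\sqrt2/6<3/4$.

The evaluator thus fails with probability at least $3/16>0.1$ on average over the draw, and hence on some instance. So $n^*(v)>K\sqrt G/(192\epsilon)$.

**Third bound: $\min\{K/\epsilon^2,\sqrt{KSAH}/\epsilon\}$.** This follows from the first bound if $K=1$, and from the second if $A\le2K$. Both of those need only $v\ge1$. So assume $K\ge2$ and $A>2K$. Put $K'=K-1$ and

$$I=\min\left\{G_0\lfloor A/2\rfloor,\ \left\lfloor\frac{K'}{(150\epsilon)^2}\right\rfloor\right\},\qquad\Delta=\frac1{30}\sqrt{\frac{K'}{I}},\qquad p=\frac{5\epsilon}{\Delta}.$$

Then $I\ge K'$, $\Delta\le1/30$ and $p\le1$.

Choose $I$ disjoint *couples*, each consisting of two actions at one gate, labelled $+1$ and $-1$. Give each gate entry probability $p/I$ times its number of couples. Couple $i$ has a hidden sign $\xi_i$, and its action labelled $a$ wins with probability $1/2+a\xi_i\Delta$. Actions outside the couples lose.

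At a gate, every policy first picks one of the gate's couples uniformly. In couple $i$, policy $k\le K'$ plays a fixed sign $\beta_{k,i}$. Policy $K$ plays a uniformly random sign. For $k\le K'$,

$$J_k=\rho p\Big(\frac12+\frac\Delta I\sum_i\beta_{k,i}\xi_i\Big).$$

*The promise holds for all signs.* Give weight $1/(2K)$ to each policy and an additional $1/2$ to policy $K$. Then $d_k/d_\alpha\le4$ at every pair with a random successor. By (3), the transition part of $\Phi_k$ is at most $1$. Moreover, $\sigma_k^2/\alpha_k\le2Kp\Delta^2\le K\epsilon$. So $\mathcal V\le1+K\epsilon\le v$.

*Two priors.* Let $\mathbb Q_0$ be the law of the transcript when all $\xi_i$ and $\beta_{k,i}$ are independent uniform signs. Define $\mathbb Q_k$ in the same way, except that $\beta_{k,i}=\xi_i$ for every $i$.

Suppose $n\le I/p$, and pad the evaluator so that it uses exactly $n$ episodes. Whichever policies it chooses, the number $T_i$ of visits to couple $i$ is $\mathrm{Bin}(n,p/I)$. Its mean is at most $1$, so $\mathbb ET_i^3\le5$.

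We bound $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_k)$ by the chain rule. Under either prior, the posterior factorizes over couples. The two predictive laws at couple $i$ agree until policy $k$ first visits it. From then on they differ in only two places.

- *The sign played at that first visit.* It is uniform under $\mathbb Q_0$. Under $\mathbb Q_k$ it follows the posterior of $\xi_i$. The posterior log-odds $\ell$ satisfy $|\ell|\le T_i\log\frac{1+2\Delta}{1-2\Delta}\le5\Delta T_i$. The contribution is $\log\cosh(\ell/2)\le\ell^2/8\le4\Delta^2T_i^2$.
- *Each outcome at the couple from that visit on.* Both predictive probabilities lie in $[1/2-\Delta,1/2+\Delta]$. Each outcome contributes at most $17\Delta^2$.

So couple $i$ contributes at most $21\Delta^2T_i^2$ if policy $k$ visits it, and nothing otherwise. At most $T_i$ policies visit it. Therefore

$$\sum_{k\le K'}\mathrm{KL}(\mathbb Q_0\|\mathbb Q_k)\le21\Delta^2\sum_i\mathbb ET_i^3\le105\Delta^2I<K'/8.$$

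By Pinsker's inequality, some $k\le K'$ has $\mathrm{TV}(\mathbb Q_0,\mathbb Q_k)<1/4$.

Consider the event $\hat J_k>\rho p/2+\epsilon$. Under $\mathbb Q_k$ we have $J_k\ge\rho p/2+2.5\epsilon$, so a correct evaluator gives the event probability at least $0.9$. Under $\mathbb Q_0$, symmetry gives $J_k\le\rho p/2$ with probability at least $1/2$, so the event has probability at most $0.55$. This contradicts the bound on total variation. Hence

$$n^*(v)>\frac Ip=\frac{\sqrt{K'I}}{150\epsilon},$$

which has the claimed order. ∎

### B.3 Proof of Corollary 4.8

For each of the $D$ visited pairs, choose a policy that maximizes its visitation probability. Let $\alpha$ be the average of these $D$ choices. Then $d_k/d_\alpha\le D$, and (3) with $\sigma_k=0$ gives $\mathcal V\le D/4\le SAH/4$.

The upper bound is Theorem 4.5 with $D\le KSH$. The lower bound is the second bound of Appendix B.2. ∎

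## Appendix C. Proof of Theorem 5.1

**(a)** In the first batch of a stage, also compute the average reward-to-go $\hat Q_k(x,a)$ after each node and action, with value $0$ if there is no visit. From each corrected return, additionally subtract

$$\sum_{h=1}^H\Big(\hat Q_k(x_h,a_h)-\sum_a\pi^k(a\mid x_h)\hat Q_k(x_h,a)\Big).$$

This can be computed because $\pi^k$ is known. It adds $H$ martingale differences bounded by $1$, so Appendix A.3 holds with different absolute constants.

By (2), the term $R-M_{V_k}$ in Appendix A.4 becomes $J_k$ plus the same sum with $Q_k-\hat Q_k$ in place of $\hat Q_k$. By the proof of Lemma 4.1(a), its variance is at most

$$\sum_{x,a}d_k(x,a)\big(Q_k(x,a)-\hat Q_k(x,a)\big)^2\le\frac{4SAH\iota}{N}.$$

This replaces $\sigma_k^2$ in (10), which is the only place where the term $\sigma_k^2/\alpha_k$ of $\Phi_k$ was needed. So Lemma 4.4 holds with $\mathcal V_0$ in place of $\mathcal V$ and with $K^2SAH$ in place of $K^2SH+KD$. Appendix A.5 and (4) finish the proof.

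**(b)** The states are *wait*, *gate*, *win* and *lose*. Use $H'=\lfloor H/2\rfloor$ and the rewards of Appendix B.2.

Episodes start in *wait*. At steps $h<H'$, action $1$ at *wait* leads to *gate* with probability $1/H$ and otherwise stays. Every other action leads to *gate* surely. From step $H'$ on, *wait* is absorbing. At *gate*, action $a\in[H^2]$ wins with probability $q_a\in[1/2,2/3]$ and otherwise loses. The family is indexed by the vector $(q_a)$.

There are two kinds of targets, and all of them play action $1$ unless stated otherwise.

- For $a\in[H^2]$, policy $\pi^a$ plays $a$ at *gate*.
- For $h<H'$, policy $e^h$ plays action $2$ at *wait* in step $h$, and a uniform action at *gate*.

*The overlap is small.* Fix a step $h$. Apart from those at *gate*, at most four state-action combinations are used. For each of them, choose a target that maximizes its probability. As a fifth target take $e^{h-1}$ if $2\le h\le H'$. At other steps *gate* is unreachable, and any fifth target will do. Mix the five uniformly.

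The combinations away from *gate* contribute at most $5$ to $\mathcal C_h$. Policy $e^{h-1}$ is at *gate* in step $h$ with probability at least $1/2$, so the mixture gives each gate action probability at least $1/(10H^2)$. A policy $\pi^a$ puts mass at most $1/H$ on one gate action. A policy $e^{l}$ puts mass at most $1/H^2$ on each of $H^2$ gate actions. In both cases the gate contributes at most $10$. Hence $\mathcal C\le15H$ throughout the family.

*Evaluation is expensive.* For $H\ge6$, policy $\pi^a$ reaches *gate* with probability $1-(1-1/H)^{H'-1}\ge1/5$. Raising $q_a$ from $1/2$ to $1/2+25\epsilon$ therefore changes its value by at least $2.5\epsilon$.

Every episode, under any policy, tries at most one gate action. When all $q_a=1/2$, some action $a$ is thus tried at most $n/H^2$ times in expectation. The transcript divergence to the alternative that raises $q_a$ is at most $2500\epsilon^2n/H^2$. As in Appendix B.2, correctness requires this divergence to be at least $1$. So $n\ge H^2/(2500\epsilon^2)$. ∎
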